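# Recovering Label Distributions from the Participation Log in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), a server can adapt a model to a known test label distribution by choosing which clients participate. Because clients' label distributions are sensitive, the recent FedMLS strategy computes this choice under homomorphic encryption. The choice itself, however, is visible. We ask what can be learned from the participation log, the list of clients selected in each round, without access to any model, gradient, or aggregate. We work in the limit in which the guarantees of FedMLS become exact, when the target cannot be matched perfectly and no client's optimal selection rate is one. For almost every such population with low leverage, one log determines every client's label distribution up to an error $O(c)$, for almost every small value of the minimum-rate parameter $c$. For general $c$, provided the limiting queues do not stop in finite time, it determines $K-|J|$ of the $K-1$ free coordinates of every client. Here $K$ is the number of classes and $J$ is the set of clients selected above their minimum rate. On an open set of populations, recovery is complete almost everywhere. The leak is avoidable: sampling at the optimal rates attains the same label shift and determines no coordinate of any client outside $J$.

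## 1 Introduction

Federated learning (McMahan et al., 2017) trains a shared model on data that stays with its owners. When the deployment label distribution is known, the server can favor clients whose data resembles it. This requires label statistics, such as a clinic's disease frequencies, which clients may not wish to disclose. Label-aware selection methods therefore process these statistics under encryption (Zhang et al., 2023).

FedMLS (Anonymous, 2027) is such a method. It uses virtual queues to minimize the Kullback–Leibler (KL) divergence between the target and the time-averaged mixture of selected clients, while guaranteeing each client a minimum selection rate. Its privacy theorem concerns the aggregates seen by one server. It does not address the selections, which even a perfect cryptographic implementation must give to the training server.

We ask whether *the selections alone reveal the label distributions*. One might expect that they do not. At the optimum, all but a few clients sit at their minimum rates, so the long-run frequencies carry fewer than $K$ private real numbers, against $N(K-1)$ unknowns for $N$ clients. However, the queues approach the optimum along a curve that is partly visible in the log. We prove that this curve generically satisfies no polynomial equation. As a result, any other population that explains the log must agree with the true one on an entire subspace.

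Our contributions are the following:

1. **Reconstruction from Participation:** One log determines every client's distribution modulo a subspace of dimension $|J|-1$, unless the limiting queues stop in finite time (Theorem 1). The main tool is a Zariski density result for gradient flows of the label shift.
2. **Complete Recovery:** We remove both the condition on the queues and the remaining ambiguity in two regimes. The error vanishes for mildly heterogeneous clients with one favored client (Corollary 1). It is $O(c)$ for populations with low leverage (Theorem 2).
3. **Source of the Leak:** The same objective is attained by a schedule that permits no such reconstruction (Theorem 3).

## 2 Related Work

Two lines of work are relevant: (i) label inference in FL and (ii) the dynamics of queue-based optimization.

Label distributions can be inferred from model updates or gradients (Wang et al., 2019; Ramakrishna and Dán, 2022; Wainakh et al., 2022; Nakarmi et al., 2026). Lam et al. (2021) combine participation counts with aggregated updates to recover individual updates. All of these attacks observe the trained model or its updates. Alam et al. (2023) point out that participation can expose private cost functions, and they randomize it to obtain differential privacy. To our knowledge, no earlier result reconstructs label distributions from selections alone.

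FedMLS is a drift-plus-penalty method (Neely, 2010), and fluid limits of related methods are standard (Stolyar, 2005). The closest result to ours is that of Huang and Neely (2011), who show that the queues settle near a scaled Lagrange multiplier. In our setting, this exposes one linear measurement of each client, in an unknown direction. We use the approach to that steady state to obtain the other coordinates and their class labels. Our density lemma is in the spirit of Jouanolou (1979) and Coutinho and Pereira (2006), who exclude invariant algebraic sets for generic algebraic foliations. Those theorems do not cover our special family, in which only the metric is generic. Identifiability from generic measurements (Gesmundo et al., 2025) does not apply either, because here the private data determine where the measurements are taken.

## 3 Federated Learning System

There are $K\ge2$ classes and $N\ge K+2$ clients, of which $M<N$ are selected per round. The label distribution $p_n$ of client $n$ is the $n$-th column of $p\in\mathbb R^{K\times N}$. The test distribution $\pi$ has positive and distinct entries. Distinctness is what allows classes to be told apart.

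Client $n$ holds a fraction $r_n>0$ of the data and has minimum rate $b_n=cMr_n<1$, where $0<c<1$. Division of vectors is entrywise, and "almost every" refers to Lebesgue measure. Define
$$F(a)=\sum_k\pi_k\log(pa)_k .$$
The label shift $\mathrm{KL}(\pi\,\|\,pa/M)$ equals a constant minus $F(a)$.

Given $V>0$, FedMLS starts from $A(0)=Z(0)=0$. In round $t$, it selects the $M$ clients with the largest $A_n(t)+Z_n(t)$, recorded by $S(t)\in\{0,1\}^N$, and computes
$$
\begin{aligned}
a(t)&\in\arg\min_{a\in[0,1]^N}\,A(t)\cdot a-VF(a),\\
A(t+1)&=[A(t)+a(t)-S(t)]_+,\qquad Z(t+1)=[Z(t)+b-S(t)]_+ .
\end{aligned}\tag{1}
$$
Ties are broken arbitrarily.

The observer knows $\pi,r,c,M,V$ and the *participation log* $S(0),\dots,S(T-1)$. We let $V\to\infty$ and $T/V\to\infty$. This is the regime in which the optimality gap $N/V$ and the rate deficit $O(\sqrt{(N+V)/T})$ in Theorem 1 of Anonymous (2027) both vanish.

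## 4 Reconstruction Strategy

### 4.1 Optimal rates

The selection rates sought by FedMLS solve
$$\text{Maximize } F(x)\quad\text{subject to}\quad b\le x\le\mathbf 1,\quad \textstyle\sum_nx_n=M.\tag{2}$$
For a solution $x^*$, let $J=\{n:x^*_n>b_n\}$ be the set of *favored clients*. It is nonempty because $c<1$. Define
$$U=\operatorname{span}\{p_i-p_j:i,j\in J\}.$$

### 4.2 Fluid path

Dividing time and queue lengths by $V$ leads to a continuous system. A *fluid path* is a Lipschitz curve $\xi(s)=(\alpha(s),\zeta(s))\in\mathbb R_+^{2N}$ with $\xi(0)=0$, together with measurable $a,S,\rho$, such that for almost every $s$
$$\alpha'=a-S,\qquad \zeta'=b-S+\rho,\qquad \rho\ge0,\qquad\rho\cdot\zeta=0.\tag{3}$$
Here $a$ minimizes $\alpha\cdot a-F(a)$ over $[0,1]^N$, and $S$ maximizes $(\alpha+\zeta)\cdot S$ over $\{S\in[0,1]^N:\sum_n S_n=M\}$. The curve $\xi$ is unique (Appendix A).

### 4.3 Reconstruction algorithm

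The observer returns a well-conditioned explanation of the log.

**Algorithm 1** Reconstruction from the participation log

1. Let $\mathcal C$ be the set of label matrices of rank $K$ for which some run of FedMLS produces the log.
2. Return any $\hat p\in\mathcal C$ whose smallest singular value is at least half the supremum of that value over $\mathcal C$.

The algorithm serves to establish identifiability. We do not claim that it is efficient.

## 5 Analytical Performance

Each theorem uses only some of the following assumptions.

**Assumption 1** (Residual Shift)**.** *Problem (2) has a solution $x^*$ with $px^*/M\ne\pi$ and $x_n^*<1$ for all $n$.*

**Assumption 2** (No Finite Stop)**.** *The curve $\xi$ is not eventually constant.*

**Assumption 3** (Low Leverage)**.** *$\max_n p_n^\top(pp^\top)^{-1}p_n\le (r_{\min}/r_{\max})^2/300$.*

For almost every $p$ satisfying Assumption 1, the solution $x^*$ is unique and $|J|\le K-1$ (Lemma 3). The quantities in Assumption 3 sum to $K$. The assumption holds for all large $N$ when clients are drawn independently from a fixed density and have comparable sizes.

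Our first result is proven in Appendix B.

**Theorem 1.** *Fix $c$ and $r$ with $cr_n\ne1/N$ for all $n$. For almost every $p$ satisfying Assumptions 1 and 2, as $V\to\infty$ and $T/V\to\infty$,*
$$\operatorname{dist}(\hat p_n-p_n,\,U)\to0\quad\text{for all } n,\qquad \hat p_i-\hat p_j\to p_i-p_j\quad\text{for all } i,j\in J.$$

The observer reads $J$ from the selection frequencies. It therefore learns $U$, and the $K-|J|$ free coordinates of every client that lie outside $U$. When $|J|=1$, it learns everything. Appendix C verifies the assumptions in such a case.

**Corollary 1.** *Suppose $r_n=1/N$ and $(1-c)M+cM/N<1$, which holds for every $c$ when $M=1$. There is a nonempty open set of matrices $p$ on which $\hat p\to p$ almost everywhere.*

With several favored clients, the components in $U$ can be recovered from the earlier part of the log. The next theorem, proven in Appendix D, assumes nothing about the path.

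**Theorem 2.** *For almost every $(p,r)$ satisfying Assumption 1 at $c=0$ and Assumption 3, there are $C,c_0>0$ such that, for almost every $c\in(0,c_0)$,*
$$\limsup_{V\to\infty,\ T/V\to\infty}\|\hat p-p\|\le Cc .$$

Increasing $V$ and decreasing $c$ are the two ways to improve the label shift guaranteed by FedMLS. Together, they disclose the whole matrix.

The hypotheses of Theorem 2 hold on an open set whenever $K\ge M+2$ and $N$ is large. For example, fix a positive distribution $q\neq\pi$. Take $M+1$ affinely independent clients with mean $q$ and $p_n\cdot(\pi/q)=1$. Add many copies of $K$ linearly independent clients with $p_n\cdot(\pi/q)<1$, use equal sizes, and perturb.

Finally, the disclosure is not forced by problem (2). The proof is in Appendix E.

**Theorem 3.** *Select $M$ clients with marginals $x^*$, independently across rounds. For almost every $p$ satisfying Assumption 1, this schedule almost surely attains the optimal shift and the minimum rates in the limit. Its law is constant on a set of matrices through $p$ of dimension $(N-|J|-1)(K-1)$. On this set, each $p_n$ with $n\notin J$ ranges over a neighborhood of its true value.*

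## 6 Conclusion

The participation log of FedMLS can determine the label distributions that its encryption is meant to protect. No change to the cryptography prevents this, whereas a change of schedule does.

Our results are asymptotic and assume that (1) is solved exactly. We do not bound the required $V$, and we make no claim about the values $V\le10$ selected in the FedMLS experiments. We expect Assumption 2 to hold for almost every $p$ satisfying Assumption 1, but have proven it only in the regimes of Corollary 1 and Theorem 2. Targets that can be matched exactly, and optima with a rate equal to one, remain open.

## A Preliminary Lemmas

Statements about $a,S,\rho$ and derivatives hold for almost every $s$. We use the fact that two Lipschitz functions have equal derivatives almost everywhere on the set where they agree.

On a fluid path, put $y=\pi/(pa)$, so that $\nabla F(a)=p^\top y$. By strict concavity of the logarithm, $y$ is a continuous function of $\alpha$. The optimality conditions for $a$ and $S$ are
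$$
\begin{gathered}
a_n>0\Rightarrow\alpha_n\le p_n\cdot y,\qquad a_n<1\Rightarrow\alpha_n\ge p_n\cdot y,\\
S_n>0\text{ and }S_i<1\ \Rightarrow\ \alpha_n+\zeta_n\ge\alpha_i+\zeta_i .
\end{gathered}\tag{4}
$$

**Lemma 1.** *Let $V\to\infty$ and $T/V\to\infty$, and run FedMLS on matrices converging to a matrix $p$ with no zero row. Along a subsequence, $(A,Z)(\lfloor Vs\rfloor)/V$ converges locally uniformly, and $(a,S)(\lfloor Vs\rfloor)$ converges weakly on bounded intervals, to a fluid path of $p$.*

*Proof.* The queue increments, the decisions, and the amounts added by truncation in (1) are bounded. The Arzelà–Ascoli theorem and weak compactness give the limits. The sets of optimal decisions are convex and compact, and they have closed graph in $(p,\xi)$. Weak limits of optimal decisions are therefore optimal (Aubin and Cellina, 1984, §1.4).

Truncation occurs only at zero, so the limiting truncation terms vanish where the corresponding coordinate is positive. On $\{\alpha_n=0\}$, we have $a_n=1\ge S_n$ and $\alpha_n'=0$. Hence the term for $\alpha$ vanishes there too. □

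**Lemma 2.** *If $p$ has no zero row, then $\xi$ is unique and converges to an equilibrium. For every equilibrium $\xi^*$ and $s>s'\geq 0$,*
$$\|\xi(s)-\xi^*\|\le\|\xi^*\|,\qquad\|\xi'(s)\|\le\frac{\|\xi(s')-\xi^*\|}{s-s'}.\tag{5}$$
*Replacing $b$ by $0$ moves $\xi(s)$ by at most $\|b\|s$.*

*Proof.* The pair $(a,S)$ minimizes
$$\mathcal L=-F(a)+\alpha\cdot(a-S)+\zeta\cdot(b-S).$$
The minimum $\Phi(\xi)$ is concave, with supergradient $(a-S,b-S)$. Thus (3) is the gradient flow of the convex function $-\Phi$ on $\mathbb R_+^{2N}$. The Lagrange multipliers of (2) give an equilibrium. The claims are the standard uniqueness, contraction, regularization, and perturbation properties of convex gradient flows (Brézis, 1973, Ch. III), together with their convergence when a minimizer exists (Bruck, 1975). □

Under Assumption 1, fix $j\in J$, and let $y^*=\pi/(px^*)$ and $W=U^\perp$. The optimality conditions of (2) give $p_n\cdot y^*\le p_j\cdot y^*$, with equality on $J$. So $W$ contains both $\mathbf 1$ and $y^*$, and these are not proportional. For $v,w\in W$, define
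$$\theta(w)=p_j\cdot w,\qquad\chi_n(w)=\theta(w)-p_n\cdot w,\qquad\ell=M\theta-\sum_nb_n\chi_n,$$
$$\iota(w)=\big(p^\top w,\ (\chi_n(w))_n\big),\qquad g(v,w)=\iota(v)\cdot\iota(w).$$

Let $\varphi(y)=\sum_k\pi_k\log y_k$ on the positive part of $W$. We regard $\nabla\varphi(y)$ as a linear form on $W$. The Hessian of $\varphi$ is negative definite, so $\nabla\varphi$ is a diffeomorphism onto an open set. Since $\chi_n=0$ on $J$ and $x_n^*=b_n$ elsewhere,
$$\nabla\varphi(y^*)=\ell.\tag{6}$$
The point $\iota(y^*)$ is an equilibrium, with $a=S=x^*$.

**Lemma 3.** *Let $0\le c<1$. For almost every $p$ satisfying Assumption 1:*

*(i) $p$ is positive, any $K$ columns are independent, and $d:=\dim W=K-|J|+1\ge2$;*

*(ii) the coordinate functions $y_1,\dots,y_K$ are pairwise non-proportional on $W$;*

*(iii) $\chi_n(y^*)>0$ for $n\notin J$, and $x^*$ is unique.*

*Proof.* Positivity and independence hold almost everywhere. If $|J|\ge K$, they force $y^*\propto\mathbf 1$, which is excluded. This proves (i).

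A span of at most $K-2$ generic sum-zero vectors contains no difference of two distinct standard basis vectors. The coordinate functions are therefore distinct on $W$. They all equal one at $\mathbf 1$, which proves (ii).

For a fixed $J$, equation (6) determines $y^*$ from the columns in $J$ and $\sum_nb_np_n$. Given these, each $p_n$ with $n\notin J$ has a density. Since $y^*\not\propto\mathbf 1$, the event $\chi_n(y^*)=0$ is null. Any solution $x$ of (2) has $px=px^*$, so $\sum_n(x_n-b_n)\chi_n(y^*)=0$. Hence $x=b$ outside $J$, and independence gives $x=x^*$. □

We assume the conclusions of Lemma 3 from now on.

**Lemma 4.** *As $s\to\infty$, both $a$ and $S$ tend to $x^*$. For all large $s$, we have $y\in W$, $\xi=\iota(y)$, $\rho_n=0$ for $n\notin J$, and*
$$g(y',\cdot)=\nabla\varphi(y)-\ell.\tag{7}$$

*Proof.* By (5), $\xi$ is bounded and $\xi'\to0$. At any limit point of $(\xi,a,S,\rho)$, we have $a=S=b+\rho$ and $\rho\cdot\zeta=0$. Comparing $\mathcal L$ at $(a,S)$ and at $(x^*,x^*)$ gives $F(a)\ge F(x^*)$. Since $a$ is feasible for (2), it equals $x^*$.

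Eventually $a,S\in(0,1)^N$. By (4), $\alpha=p^\top y$ and all entries of $\alpha+\zeta$ agree. For $n\in J$, the rate $S_n$ exceeds $b_n$ by a constant, so $\zeta_n$ reaches zero and stays there. Thus $y\in W$ and $\xi=\iota(y)$. For $n\notin J$, we eventually have $\zeta_n=\chi_n(y)>0$, so $\rho_n=0$.

Whenever $y\in W$ and $\rho$ vanishes outside $J$, equation (3) gives, for $w\in W$,
$$\xi'\cdot\iota(w)=(pa)\cdot w-M\theta(w)+\sum_nb_n\chi_n(w)=(\nabla\varphi(y)-\ell)(w).\tag{8}$$
Substituting $\xi=\iota(y)$ yields (7). □

## B Proof of Theorem 1

We first show that the trajectories of (7) are generically not algebraic. Let
$$h(v,w)=\sum_k\pi_kv_kw_k/(y_k^*)^2 .$$
Choose an $h$-orthonormal basis $w_1,\dots,w_d$ of $W$ that is also $g$-orthogonal, and put $\lambda_i=1/g(w_i,w_i)$. The linearization of (7) at $y^*$ has eigenvectors $w_i$ and eigenvalues $-\lambda_i$. Also put $\lambda_0=h(\mathbf 1,y^*)/g(\mathbf 1,y^*)$. For the metric $g$ of Appendix A, this is $M/\sum_np_n\cdot y^*$.

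Call $(y^*,g)$ *good* if two conditions hold:

- $\lambda_0,\dots,\lambda_d$ are linearly independent over $\mathbb Q$.
- No nonzero polynomial on $W$ vanishes on a smooth analytic curve through $y^*$ that is invariant under (7) and tangent to some $w_i$.

**Lemma 5.** *Fix $W\ni\mathbf 1$ of dimension $d\ge2$ satisfying Lemma 3(ii), a positive $y^*\in W$, and $\ell=\nabla\varphi(y^*)$. Then $(y^*,g)$ is good for almost every inner product $g$ on $W$.*

*Proof.* The map from the basis and $(\lambda_1,\dots,\lambda_d)$ to $g$ is a smooth surjection between manifolds of equal dimension. It therefore suffices to treat almost every basis and almost every $\lambda$. Put $\omega_{ik}=w_{ik}/y_k^*$. For almost every basis and each $i$, the numbers $\omega_{i1},\dots,\omega_{iK}$ are distinct and nonzero, and $h(w_i,y^*)$ and $h(w_i,\mathbf 1)$ are nonzero. Fix such a basis.

We have $1/\lambda_0=\sum_i\gamma_i/\lambda_i$, where $\gamma_i=h(w_i,\mathbf 1)h(w_i,y^*)/h(\mathbf 1,y^*)\ne0$. Thus $\lambda_0$ is a nonzero rational function of $\lambda$ that tends to zero when any one $\lambda_i$ does. Since $d\ge2$, it is not linear. Rational independence therefore holds almost everywhere.

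Next, write $y=y^*+\sum_i\eta_iw_i$. Equation (7) becomes $\eta_i'=-\lambda_iQ_i(\eta)$, where
$$Q_i(\eta)=\sum_k\pi_k\omega_{ik}\frac{\sum_l\eta_l\omega_{lk}}{1+\sum_l\eta_l\omega_{lk}}=\eta_i+O(\|\eta\|^2).$$
By symmetry, consider a curve tangent to $w_1$. Parametrize it by $\eta_1=t$ and $\eta_i=\varepsilon_i\psi_i(t)$ for $i\ge2$, where $\varepsilon_i=\lambda_i/\lambda_1$ and $\psi_i=O(t^2)$. Invariance means
$$Q_1(\eta)\,\frac{d\psi_i}{dt}=Q_i(\eta).$$
The coefficient of $t^m$ expresses $(m-\varepsilon_i)\psi_{i,m}$ as a polynomial in $\varepsilon$ and the Taylor coefficients of lower order. Every Taylor coefficient $\psi_{i,m}$ is thus a rational function of $\varepsilon$ that is regular at $\varepsilon=0$.

We now compute the curve at $\varepsilon=0$. With $\psi_1=t$, we have $d\psi_i/dt=P_i/P_1$ for all $i$, where
$$P_i(t)=\sum_k\pi_k\omega_{ik}\omega_{1k}\prod_{l\ne k}(1+t\omega_{1l}).$$
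The $K$ products are linearly independent, so the $P_i$ are linearly independent polynomials of degree at most $K-1$.

The function $\tau\mapsto\sum_k\pi_k\omega_{1k}^2/(\tau+\omega_{1k})$ has positive residues, so it has a zero between any two consecutive poles. Its value at $0$ is $h(w_1,y^*)\ne0$. Taking reciprocals of these zeros shows that $P_1$ has $K-1$ distinct nonzero roots $t_l$. By partial fractions, $\psi_1,\dots,\psi_d$ are linearly independent linear combinations of
$$t,\quad\log(1-t/t_1),\quad\dots,\quad\log(1-t/t_{K-1}).$$
These $K$ functions are algebraically independent, since continuation around $t_l$ shifts one logarithm by a nonzero constant and fixes the others. Hence $\psi_1,\dots,\psi_d$ are algebraically independent at $\varepsilon=0$.

Fix a degree, and form the matrix of Taylor coefficients of all monomials in $\psi$ up to that degree. Some maximal minor is nonzero at $\varepsilon=0$. This minor is rational in $\varepsilon$, so it is nonzero almost everywhere. A countable union over degrees completes the proof. □

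**Lemma 6.** *If $b_n\ne M/N$ for all $n$, then $(y^*,g)$ is good for almost every $p$ satisfying Assumption 1.*

*Proof.* Fix $J$ and the differences $p_i-p_j$ for $i\in J$. This fixes $W$. Goodness is unchanged by scaling $g$. By Lemma 5 and (6), the bad pairs $(\ell,g)$ therefore form a null subset of the affine space $\{\ell(\mathbf 1)=M,\ g(\mathbf 1,\mathbf 1)=N\}$.

The remaining columns enter through the forms $\theta$ and $(\chi_n)_{n\notin J}$. These are locally free, subject to $\theta(\mathbf 1)=1$ and $\chi_n(\mathbf 1)=0$. We have
$$\ell=M\theta-\sum_nb_n\chi_n,\qquad g=N\theta^2-2\theta\sum_n\chi_n+2\sum_n\chi_n^2 .$$
If the differential of this polynomial map is onto at one point, then it is onto almost everywhere, and preimages of null sets are null. We exhibit such a point.

Since $g(\mathbf 1,\cdot)=N\theta-\sum_n\chi_n$ and $Nb_n\ne M$, varying $\theta$ and one $\chi_n$ produces every admissible variation of $(\ell,g(\mathbf 1,\cdot))$. Variations $\dot\chi$ with $\sum_n\dot\chi_n=\sum_nb_n\dot\chi_n=0$ preserve this pair and change $g$ by $4\sum_n\chi_n\dot\chi_n$.

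View $\chi$ as an $(N-|J|)\times(d-1)$ matrix. Because $N-|J|\ge d+1$, we can choose its columns orthonormal and orthogonal to $\mathbf 1$ and $(b_n)_{n\notin J}$. At this point, the latter variations give every symmetric form with $\mathbf 1$ in its kernel. □

**Lemma 7.** *Suppose $(y^*,g)$ is good and Assumption 2 holds. Let $\tilde p$ be any label matrix of rank $K$ that has a fluid path with the same $S$ and $\zeta$ as a fluid path of $p$. Then $\Delta=p-\tilde p$ satisfies*
$$\Delta_n\in U\ \text{ for all } n,\qquad\Delta_i=\Delta_j\ \text{ for } i\in J,\qquad\Delta x^*=0.$$

*Proof.* Tildes mark the quantities belonging to $\tilde p$. Write (7) as $y'=X(y)$. By (3) and Lemma 4, eventually $a=\mathbf a(y)$, where
$$\mathbf a_n(y)=b_n+(2p_n-p_j)\cdot X(y)\quad(n\notin J),\qquad\mathbf a_J(y)=p_J^+\Big(\pi/y-\sum_{n\notin J}\mathbf a_n(y)p_n\Big),$$
and $p_J^+$ is a left inverse of the columns in $J$. The map $\mathbf a$ is affine in $\pi/y$. Adding a vector of $U$ to $\pi/y$ does not change $X$. The linear part $\mathcal A$ of $\mathbf a$ therefore sends $p_i-p_j$ to $e_i-e_j$ for $i\in J$.

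We first describe the second path. Since $\tilde\alpha'\to0$, we have $\tilde a=S+\tilde\alpha'\to x^*$. By (4), there is eventually a scalar function $\delta$ with
$$\nabla\tilde F(\tilde a)=\tilde\alpha=\alpha+\delta\mathbf 1,\qquad\tilde a=a+\delta'\mathbf 1 .$$
The identities $a\cdot\nabla F(a)=1=\tilde a\cdot\nabla\tilde F(\tilde a)$ give
$$\delta'=-\delta\,\frac{\sum_n\mathbf a_n(y)}{\sum_np_n\cdot y+N\delta}=:Y(y,\delta).$$
The denominator is $\sum_n\tilde\alpha_n$, which is positive and bounded. Since $\delta'\to0$, we get $\delta\to0$. Thus $(y,\delta)$ solves an analytic system and converges to the equilibrium $(y^*,0)$, whose eigenvalues are $-\lambda_0,\dots,-\lambda_d$.

Poincaré's theorem states that an analytic system with negative, rationally independent eigenvalues is linear in suitable local analytic coordinates (Arnold, 1983, Ch. 5). In these coordinates, our solution is $z_i=C_ie^{-\lambda_is}$ for $0\le i\le d$.

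Some $C_i$ with $i\ge1$ is nonzero. Otherwise $y-y^*$, which is nonzero by Assumption 2, would have a leading term of order $z_0^m$, and $m\lambda_0$ would equal one of $\lambda_1,\dots,\lambda_d$. Moreover, $\delta=0$ on this $z_i$-axis, because a leading term of order $z_i^m$ in $\delta$ would force $m\lambda_i=\lambda_0$. The axis is therefore an invariant curve of (7) tangent to $w_i$.

Now let $\Psi(y,\delta)$ be a rational function that is regular at $(y^*,0)$ and vanishes along the solution. Distinct monomials in $z$ decay at distinct rates, so the coefficients of all powers of $z_i$ in $\Psi$ vanish. Thus $\Psi$ vanishes on the axis, and goodness gives $\Psi(\cdot,0)\equiv0$ on $W$.

We apply this to $p\,\mathbf a(y)-\pi/y$ and to $p^\top y+\delta\mathbf 1-\nabla\tilde F(\mathbf a(y)+Y(y,\delta)\mathbf 1)$. For all $y\in W$ near $y^*$, we obtain
$$p\,\mathbf a(y)=\pi/y,\qquad p^\top y=\tilde p^\top\big(\pi/(\tilde p\,\mathbf a(y))\big).$$
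Since $\tilde p^\top$ is injective, $\pi/(\tilde p\,\mathbf a(y))=\Gamma y$ for a linear map $\Gamma:W\to\mathbb R^K$. It satisfies $\tilde p^\top\Gamma=p^\top$ on $W$, and so $\Gamma\mathbf 1=\mathbf 1$. For $w\in W$, it follows that
$$\sum_k\pi_k\frac{w_k}{y_k}=(p^\top w)\cdot\mathbf a(y)=\sum_k\pi_k\frac{(\Gamma w)_k}{(\Gamma y)_k}.$$
In other words, $\sum_k\pi_k\,d\log y_k=\sum_k\pi_k\,d\log(\Gamma y)_k$ on $W$.

By Lemma 3(ii), the left side has $K$ distinct polar hyperplanes, with residues $\pi_k$. Each must come from exactly one term on the right. As the $\pi_k$ are distinct and $\Gamma\mathbf 1=\mathbf 1$, we conclude that $\Gamma y=y$.

Hence $\Delta^\top$ vanishes on $W$, which is the first claim. Also $\Delta\mathbf a(y)\equiv0$, and taking $y=y^*$ gives the third claim. The functions $1,1/y_1,\dots,1/y_K$ are linearly independent on $W$, so $\Delta\mathcal A=0$. This gives the second claim. □

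*Proof of Theorem 1.* The true matrix belongs to $\mathcal C$, so the smallest singular value of $\hat p$ is at least half that of $p$. Every limit point $\tilde p$ of $\hat p$ thus has rank $K$. The runs of $p$ and $\hat p$ have the same log, and hence the same $Z$. By Lemma 1, $p$ and $\tilde p$ have fluid paths with the same $S$ and $\zeta$. Lemmas 6 and 7 apply to every such limit point. □

## C Proof of Corollary 1

Write $\beta=cM/N$ and fix a positive distribution $q\ne\pi$. Let $p_n=q+\varepsilon f_n$. Here the sum-zero vectors $f_n$ range over a bounded open set on which $(f_1-f_n)\cdot(\pi/q)>1$ for $n\ne1$.

For every nonzero $a\ge0$, the direction of $y=\pi/(pa)$ is within $O(\varepsilon)$ of that of $\pi/q$. For small $\varepsilon$, client 1 is therefore always the unique maximizer of $p_n\cdot y$. So $J=\{1\}$ and $x_1^*=(1-c)M+\beta<1$, and Assumption 1 holds.

Fix a small $\nu>0$. By (5), there is $s_1$, independent of $\varepsilon$ and $f$, after which $\|\xi'\|<\nu$. Then $\beta-\nu\le S_n\le M-(N-1)(\beta-\nu)$, so $a,S\in(0,1)^N$. By (4), $\alpha=p^\top y$ and $\zeta_n>\zeta_1$ for $n\ne1$. Thus $\rho$ is supported on client 1. Since $\sum_n\rho_n=(1-c)M+\sum_n\zeta_n'>0$, we get $\zeta_1=0$. Hence $\xi=\iota(y)$, and (7) holds from $s_1$ on.

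At $\varepsilon=0$, the path is $\zeta=0$ and $\alpha=\alpha_1\mathbf 1$, where
$$\alpha_1'=\min\{1,1/(N\alpha_1)\}-M/N>0$$
at all times. Paths depend continuously on $p$, by uniqueness and the compactness argument of Lemma 1. So $\xi(s_1)\ne\xi(s_1+1)$ for small $\varepsilon$. A nonconstant solution of (7) never stops, which proves Assumption 2. Theorem 1 now applies with $U=\{0\}$. □

## D Proof of Theorem 2

Let $x^0,y^0,J$ refer to $c=0$. For small $c$, solve (6) for $y^*$, set $x^*=b$ outside $J$, and solve $px^*=\pi/y^*$ for the remaining rates. This gives $y^*=y^0+O(c)$ and $x^*=x^0+O(c)$. All strict inequalities persist, so Assumption 1 holds with the same $J$ and $W$.

Put $s_0=\sigma_0/c$, where $\sigma_0>0$ is fixed in the next proof. Constants in $O(\cdot)$ do not depend on $c$ or $s$. We first show that the clients outside $J$ become active one at a time.

**Lemma 8.** *For almost every $r$, there is $\sigma_0>0$ such that the following hold for small $c$ and $s\ge s_0$. We have $y\in W$, $y=y^0+O(c)$, $\zeta_J=0$, and $a,S=x^0+O(c)$. For $n\notin J$,*
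$$\int_{s_0}^sa_n=Mr_n\,[cs-\sigma_n]_++O(c).\tag{9}$$
*The numbers $\sigma_n$ may depend on $c$, but they are bounded and are separated from each other and from $\sigma_0$ by a positive constant.*

*Proof.* By (5), $\|\xi'\|=O(c)$ after $s_0$. The limit-point argument of Lemma 4 shows that $a,S\to x^0$ as $c\to0$, uniformly in $s\ge s_0$. For $n\in J$, a positive $\zeta_n$ would decrease at a rate bounded away from zero. So $\zeta_J=0$, and (4) gives $y\in W$.

Let $n\notin J$. If $\zeta_n>0$, then $S_n=b_n-\zeta_n'$. If $\zeta_n=0<S_n$, then $\alpha_n=\theta(y)>p_n\cdot y$, so $a_n=0$ and $S_n=-\alpha_n'$. In all cases, $S_n$ and $a_n$ are $O(c)$. Therefore
$$\nabla\varphi(y)=(pa)|_W=M\theta+O(c),$$
which gives $y=y^0+O(c)$. The estimates for $a_J$ and $S_J$ follow from $pa=\pi/y$.

For $n\notin J$, define the slacks
$$u_n=\theta(y)-\alpha_n-\zeta_n,\qquad v_n=\alpha_n-p_n\cdot y,\qquad\mu_n=u_n+2v_n .$$
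By (4), they are nonnegative and $S_nu_n=a_nv_n=0$. Over any interval, the change in $\mu_n$ is
$$\int(a_n-b_n-\rho_n)+O(c).\tag{10}$$
Before the first zero of $v_n$, we have $a_n=0$, so $\alpha_n$ is nonincreasing. After it, $v_n=O(c)$ forever, because $\alpha_n$ can increase only when it equals $p_n\cdot y=p_n\cdot y^0+O(c)$.

If $\rho_n>0$, then $\zeta_n=0$ and $S_n=b_n+\rho_n$. Hence $\alpha_n=\theta(y)$ and $\alpha_n'=-b_n-\rho_n$. Such times precede the first zero of $v_n$. Since $\theta(y)$ stays in an interval of length $O(c)$, we get $\int_{s_0}^\infty\rho_n=O(c)$.

Consider an interval on which $\mu_n\ge C_1c$, with $C_1$ a large constant. On the part after the first zero of $v_n$, we have $u_n>0$ and so $S_n=0$. There $\int a_n$ is the change in $\alpha_n$, which is $O(c)$. By (10), $\mu_n$ falls at rate $b_n$ on the interval, up to a total error $O(c)$. Consequently,
$$\mu_n(s)=Mr_n[\sigma_n-cs]_++O(c),\qquad\sigma_n:=\sigma_0+\frac{\mu_n(s_0)}{Mr_n}.\tag{11}$$
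Substituting this into (10) gives (9).

It remains to separate the $\sigma_n$. The path for $c=0$ does not depend on $r$. It converges to some $(\alpha^0,0)$ with $\alpha^0\ge p^\top y^0$. Put
$$\kappa_n=\theta(y^0)-2p_n\cdot y^0+\alpha_n^0\ \ge\ \chi_n(y^0)>0 .$$
By Lemma 2, $|\mu_n(s_0)-\kappa_n|\le2M\sigma_0+o(1)$ as $c\to0$. For almost every $r$, the ratios $\kappa_n/r_n$ are distinct. A small $\sigma_0$ then gives the separation. □

**Lemma 9.** *For almost every $(p,r)$ satisfying the hypotheses of Theorem 2, Assumption 2 holds for all small $c$.*

*Proof.* Let $m$ be the client with the largest $\sigma_n$. Let $\sigma'$ be the midpoint of the two largest $\sigma_n$. By (11),
$$\|\xi(\sigma'/c)-\iota(y^*)\|\le Mr_m(\sigma_m-\sigma')+O(c).$$
By (5), $\|\xi'\|\le3b_{\max}$ after $s_1=(\sigma'+\sigma_m)/(2c)$. We work after $s_1$.

We first bound $p_n\cdot y'$. Put $R=r_{\max}/r_{\min}$ and $B=\{n:a_n=0\}$. Each $n\in B$ has $\zeta_n'-\alpha_n'\ge b_{\min}$, so $|B|\le18R^2$. Assumption 3 gives $(p_n\cdot w)^2\le\|p^\top w\|^2/(300R^2)$ for all $w$, and hence
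$$\|p^\top w\|^2\le2\sum_{n\notin B}(p_n\cdot w)^2 .$$
The equations $\alpha_n=p_n\cdot y$ for $n\notin B$ therefore determine $y$. So $y$ is a continuous selection among finitely many Lipschitz functions of $s$, and such a selection is Lipschitz (Scholtes, 2012, §4.1). Taking $w=y'$ gives $\|p^\top y'\|^2\le18b_{\max}^2$, and then
$$|p_n\cdot y'|\le b_{\min}/4\quad\text{for all } n.\tag{12}$$

Let $n\notin J$. We saw that $\rho_n>0$ would force $\theta(y')\le-b_n$, so $\rho_n=0$ by (12). If $\mu_n>0$, then either $a_n=0$, or $S_n=0$ and $a_n=p_n\cdot y'$. In both cases,
$$\mu_n'=\theta(y')-2p_n\cdot y'+a_n-b_n\le-b_n/4 .$$
By (11), every $\mu_n$ with $n\ne m$ therefore vanishes permanently within time $O(1)$ of $s_1$.

Likewise, $u_m'=\theta(y')-a_m-b_m<0$ while $u_m>0$. From the time at which the other slacks vanish, client $m$ passes through three phases in order:

1. $u_m>0$;
2. $u_m=0<v_m$;
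3. $u_m=v_m=0$.

One of the first two may be empty, but together they last a time of order $1/c$. In the third, (7) holds. The path thus stops only if $\nabla\varphi(y)=\ell$ when the third phase begins.

Let $f=p_m|_W$, and let $g_m=g-f^2-(\theta-f)^2$. This form is positive definite and does not depend on $p_m$. Equation (8) reads
$$g_m(y',\cdot)+\alpha_m'f+\zeta_m'(\theta-f)=\nabla\varphi(y)-\ell .$$

In the first phase, $\zeta_m'=b_m$ and $\alpha_m'=a_m\in\{0,f(y')\}$. The form $G_1=\nabla\varphi(y)-\ell-b_m(\theta-f)$ then equals $g_m(y',\cdot)+a_mf$, so
$$G_1(y')=g_m(y',y')+a_m^2\ge\mathrm{const}\cdot\|G_1\|^2 .$$
Since $G_1$ is the gradient of a function that is strongly concave near $y^0$, it decays exponentially from its initial size $O(c)$, at a rate independent of $c$.

In the second phase, $\zeta_m'+\alpha_m'=\theta(y')$ and $\zeta_m'-\alpha_m'=b_m$. The form $G_2=G_1+b_m\theta/2$ then equals $(g_m+\theta^2/2)(y',\cdot)$. It follows that
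$$G_2'=-(L+O(c))\,G_2,\qquad L=h\,(g_m+\theta^2/2)^{-1},$$
where $h$ is taken at $y^0$ and bilinear forms are read as maps $W\to W^*$. The operator $L$ has positive eigenvalues and does not depend on $p_m$.

Suppose the path stops for a sequence $c\to0$. Along a subsequence, the duration of the second phase tends to some $\tau\in[0,\infty]$. If $\tau$ is finite, the duration of the first phase tends to infinity, so $G_2/b_m\to\theta/2$ at the start of the second. In either case, at the start of the third phase,
$$0=\frac{\nabla\varphi(y)-\ell}{b_m}\ \longrightarrow\ \tfrac12\big(\theta+e^{-\tau L}\theta\big)-f ,$$
with $e^{-\infty L}=0$.

Evaluating at $\mathbf 1$ gives $(e^{-\tau L}\theta)(\mathbf 1)=1$. The left side is analytic in $\tau$ and tends to zero, so only countably many $\tau$ qualify. Thus $f$ lies in a countable set determined by $J$ and the other columns. As $f$ ranges over an affine space of dimension $d-1\ge1$, this is a null event. We finish by taking the union over the finitely many choices of $J$ and $m$. □

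*Proof of Theorem 2.* By Lemma 6, Lemma 9, and Fubini's theorem, Lemma 7 applies for almost every $(p,r)$ and almost every small $c$. Let $\tilde p$ be a limit point of $\hat p$, with a fluid path sharing $S$ and $\zeta$, and let $\Delta=p-\tilde p$. All bounds below are uniform in $\tilde p$.

By Lemma 7, $\iota(y^*)$ is also an equilibrium for $\tilde p$. So (5) gives $\tilde a=S+O(c)=x^0+O(c)$ after $s_0$. Since $\zeta_J=0$ and $\tilde p_i-\tilde p_j=p_i-p_j$ on $J$, conditions (4) give $\tilde y\in W$. As $\tilde p^\top=p^\top$ on $W$, we get $\nabla\varphi(\tilde y)=M\theta+O(c)$, and so $\tilde y=y^0+O(c)$.

We claim that $\alpha-\tilde\alpha=O(c)$ after $s_0$. When $S_n>0$, conditions (4) give $\alpha_n-\tilde\alpha_n=\theta(y-\tilde y)=O(c)$. On an interval where $S_n=0$, both $\alpha_n$ and $\tilde\alpha_n$ are nondecreasing, and they increase only at levels within $O(c)$ of $p_n\cdot y^0$. Each therefore changes by $O(c)$. Since $S_n$ is eventually positive, the claim follows by continuity.

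Now integrate over $[s_0,\sigma/c]$, where $\sigma_0\le\sigma\le1+\max_n\sigma_n$. With $H=\operatorname{diag}(\pi_k/(y_k^0)^2)$,
$$\Delta\int a=\int\Big(\frac\pi y-\frac\pi{\tilde y}\Big)-\tilde p\int(\alpha-\tilde\alpha)'=-H\int(y-\tilde y)+O(c).$$
The last step uses the claim and a Taylor remainder $O(c^2)$ over a time $O(1/c)$. The left side lies in $U$, while the main term on the right lies in $HW$. These fixed subspaces meet only at zero, because $H$ is positive definite and $U=W^\perp$. Hence $\Delta\int a=O(c)$.

All columns of $\Delta$ in $J$ equal $\Delta_j$, and $\Delta x^*=0$ gives $\Delta_j=O(c)$. Also $\int\sum_na_n=M(\sigma-\sigma_0)/c+O(1)$, because $\alpha$ is bounded. Substituting (9), we obtain
$$\frac{M\Delta_j}{c}(\sigma-\sigma_0)+\sum_{n\notin J}Mr_n\,[\sigma-\sigma_n]_+\,\Delta_n=O(c).$$
Take a second difference in $\sigma$ centered at $\sigma_n$, with a fixed step smaller than both one and the separation in Lemma 8. Only the term of client $n$ survives, so $\Delta_n=O(c)$. □

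## E Proof of Theorem 3

The vector $x^*$ is a convex combination of indicator vectors of $M$-subsets. Fix such a combination as a function of $x^*$ alone, and sample from it. The law of large numbers gives the first claim.

Let $\tilde p$ be close to $p$, with the same columns in $J$ and with $\sum_{n\notin J}b_n\tilde p_n=\sum_{n\notin J}b_np_n$. Then $\tilde px^*=px^*$, and the strict inequalities of Lemma 3(iii) persist. So $x^*$ is the unique solution of (2) for $\tilde p$, and the schedule has the same law. These matrices form a set of dimension $(N-|J|-1)(K-1)$. Since $N-|J|\ge2$, any small change in one column outside $J$ can be offset in another. □
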